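\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{openprob}{Open Problem}
\newcommand{\QAC}{\ensuremath{\mathsf{QAC}^0}}
\newcommand{\QNC}{\ensuremath{\mathsf{QNC}^0}}
\newcommand{\davg}{\mathcal{D}_{\mathrm{avg}}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\SWAP}{\mathrm{SWAP}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ntr}{\overline{\mathrm{tr}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Proper learning of shallow quantum circuits is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shallow quantum circuits can be learned efficiently by ``sewing'' together local pieces, but the sewn circuit is much deeper than the target. Depth $d$ becomes $2^{O(d)}$ for two-qubit gates (\QNC), and $\log^{O(d)}n$ for many-qubit $CZ$ gates (\QAC). Vasconcelos and Huang asked whether a quasi-polynomial time learner for \QAC{} can output a constant-depth circuit instead, and expected a positive answer.

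We show that the answer is negative, and that sewing is optimal up to the constant in the exponent, assuming the quantum hardness of sparse learning parity with noise. For ancilla-free $n$-qubit targets of large enough constant depth $d$, with gates on $k\le\log n$ qubits, every quasi-polynomial time quantum learner must output circuits of size $n\cdot k^{\Omega(d)}$, even to reach fidelity $1/n$. Hence the best depth that can be learned efficiently with $O(n)$ ancillas is $2^{\Theta(d)}$ for \QNC{} and $\log^{\Theta(d)}n$ for \QAC. The lower bound holds even if the learner knows the gate layout of the target and is given an exact but deeper circuit for it.
\end{abstract}

\tableofcontents

\section{Introduction}

A learned model of a quantum circuit is most useful when it can be run with about the same resources as the circuit itself. This matters most for shallow circuits, since depth is what noisy devices lack. A learner is called \emph{proper} if its hypothesis belongs to the same class as its target.

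Huang et al.~\cite{HLB24} showed that constant-depth circuits of two-qubit gates (\QNC) are learnable in polynomial time. Their method learns a small circuit for each output of the target $C$, and sews these into a $2n$-qubit circuit for $C\otimes C^\dagger$. The pieces need not agree with one another, so no constraint satisfaction problem has to be solved. However, overlapping pieces must be run one after another. On a lattice this multiplies the depth by a constant. With all-to-all connectivity it increases the depth exponentially.

Vasconcelos and Huang~\cite{VH25} extended sewing to \QAC, Moore's class of constant-depth circuits with $CZ$ gates of unbounded width~\cite{Moo99}. Their learner runs in quasi-polynomial time for targets with at most logarithmically many ancillas. Its output has polylogarithmic depth, so it leaves the class. Their Open Problem~1 asks for a quasi-polynomial time algorithm that finds a constant-depth circuit close to $C\otimes C^\dagger$. They expected one to exist, and observed that classical beliefs about $\mathsf{AC}^0$ are no obstacle to properly learning \QAC{} with sublinearly many ancillas.

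In this paper we show that the cost of sewing cannot be avoided, under a standard cryptographic assumption. There are shallow circuits whose action is easy to learn, but for which every description that can be found efficiently is far larger than the circuit. The loss is a fixed power of the light-cone size. Table~\ref{tab} summarizes the consequences.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|}
\hline
\textbf{Depth-$d$ target} & \textbf{Depth from sewing} & \textbf{Lower bound (this work)}\\ \hline
\QNC{} on a lattice & $O(d)$ \cite{HLB24} & -- \\ \hline
\QNC, all-to-all & $2^{O(d)}$ \cite{HLB24} & $2^{\Omega(d)}$\\ \hline
\QAC & $\log^{O(d)} n$ \cite{VH25} & $\log^{\Omega(d)} n$\\ \hline
\end{tabular}
\caption{Hypothesis depth for quasi-polynomial time learners whose output acts on $O(n)$ qubits. The lower bounds are conditional on Assumption~\ref{lpn}.}
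\label{tab}
\end{table}

\section{Overview of Results and Contributions}

We use either of two assumptions. In both, $A$ is a list of $\lceil N^{1+\delta}\rceil$ independent \emph{rows}, and each row $e=(e_1,\dots,e_\ell)$ is a uniformly random tuple of distinct \emph{variables} from $[N]$. The secret $s\in\{0,1\}^N$ is uniform. A string $y$, with one bit per row, is \emph{pseudorandom} if no family of quasi-polynomial size quantum circuits distinguishes $(A,y)$ from $(A,\text{uniform})$ with advantage $N^{-\delta}$ for infinitely many $N$.

\begin{assumption}[Sparse learning parity with noise]\label{lpn}
For some constants $\ell\ge3$ and $\delta>0$, the string $y_e=s_{e_1}\oplus\dots\oplus s_{e_\ell}\oplus\nu_e$ is pseudorandom, where the $\nu_e$ are independent bits of mean $N^{-\delta}$.
\end{assumption}

\begin{assumption}[Goldreich's generator]\label{gold}
For some constants $\ell$ and $\delta>0$ and some $P:\{0,1\}^\ell\to\{0,1\}$, the string $y_e=P(s_{e_1},\dots,s_{e_\ell})$ is pseudorandom.
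\end{assumption}

These are the post-quantum forms of widely used assumptions. See \cite{Ale03,ABW10,DIJL23} for the first and \cite{Gol00,App13} for the second. The best known quantum speedup for sparse learning parity with noise is quartic~\cite{SOKB25}.

A \emph{learner} is a quasi-polynomial time quantum algorithm that may query $C$, $C^\dagger$ and their controlled versions. Its hypothesis may have any depth, use $CZ$ gates of any width, and use and discard ancillas. The \emph{size} of a circuit is its number of qubits plus the sum of the widths of its $CZ$ gates. Thus depth $D$ on $Q$ qubits gives size at most $Q(D+1)$. A hypothesis \emph{weakly approximates} $C$ if it has entanglement fidelity at least $1/n$ with $C$ or with $C\otimes C^\dagger$. Average-case distance $\davg\le1-2/n$ already implies this.

\begin{theorem}[Hardness of proper learning of \QAC]\label{thm:qac}
Under Assumption~\ref{lpn} or Assumption~\ref{gold}, there are constants $c,d_0>0$ such that the following holds for every constant $d\ge d_0$. No learner can, for every ancilla-free $n$-qubit \QAC{} circuit $C$ of depth $d$, output with probability at least $1/2$ a weak approximation of $C$ of size at most
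\[
 n\log^{cd}n .
\]
\end{theorem}

A constant-depth circuit on $O(n)$ qubits has size $O(n)$. The sewn unitary supplied in \cite[Open Problem~1]{VH25} is computable from queries in quasi-polynomial time. So Theorem~\ref{thm:qac} answers that problem in the negative. It also rules out the relaxation in which, for a fixed $a$ independent of $d$, the output may have depth $\log^an$ and $n\log^an$ ancillas.

The same phenomenon occurs at every gate width. Let $\calC(n,k,d)$ be the set of unitaries of ancilla-free $n$-qubit circuits of depth at most $d$ whose gates act on at most $k$ qubits. Call $k=k(n)$ and $d=d(n)$ \emph{admissible} if $2\le k\le\log n$ and $k^d\le\poly\log n$. For $k=2$ this covers all depths up to $O(\log\log n)$.

\begin{theorem}[Hardness at every gate width]\label{thm:all}
Under Assumption~\ref{lpn}, there are constants $c,d_0>0$ such that the following holds for all admissible $k$ and $d\ge d_0$. No learner can, for every $C\in\calC(n,k,d)$, output with probability at least $1/2$ a weak approximation of $C$ of size at most $n\cdot k^{cd}$.
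\end{theorem}

Both theorems are tight up to the value of $c$. The matching algorithm is the sewing method of \cite{HLB24,VH25}. We include a proof to make the exponent explicit for all widths.

\begin{proposition}[Depth achieved by sewing]\label{prop:upper}
Let $k,d$ be admissible and $\varepsilon=1/\poly(n)$. Given queries to $C\in\calC(n,k,d)$, one can find, with high probability and in time $n^{O(dk^d)}$, a $2n$-qubit circuit $V$ of width $k$ and depth $O(dk^{2d})$ with $\davg(V,C\otimes C^\dagger)\le\varepsilon$. For ancilla-free \QAC{} targets of depth $d$, the same holds with $k=O(\log n)$.
\end{proposition}

The proof of the lower bound shows that the difficulty lies entirely in compressing a known unitary.

\begin{corollary}[Known layouts, circuit optimization and states]\label{cor}
In the setting of Theorem~\ref{thm:all}, no quasi-polynomial time quantum algorithm solves any of the following problems with bounded error.
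\begin{enumerate}
\item The learning problem of Theorem~\ref{thm:all}, when the positions of all $CZ$ gates of the target are given.
\item Given a circuit $C$ of two-qubit gates and depth $k^{O(d)}$, decide whether its unitary lies in $\calC(n,k,d)$ or has no weak approximation of size at most $nk^{cd}$, promised that one of these holds.
\item Given copies of a state $D\ket{0^{2n}}$ with $D\in\calC(2n,k,d+1)$, output a circuit of size at most $nk^{cd}$ that prepares it with fidelity at least $1/n$.
\end{enumerate}
\end{corollary}

Our results have two limitations. They are conditional, and they bound size, so they do not exclude constant-depth hypotheses with an arbitrary polynomial number of ancillas. On the other hand, they do not depend on the hypothesis being a circuit. Theorem~\ref{thm:bits} bounds the length of any efficiently usable description.

\section{Prior Work}

Separations between proper and improper learning go back to Pitt and Valiant~\cite{PV88}. For quantum circuits of polynomial size, polynomially many samples suffice for average-case learning~\cite{ZLK24}, so the question here is one of running time.

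\paragraph{Learning shallow quantum circuits.}
The closest works are \cite{HLB24,VH25}, described above. Grewal and Liang~\cite{GL25} extend sewing to further circuit families. Proper learners are known when the layout is given and the gates are random, for brickwork circuits~\cite{FGZ24} and for random all-to-all layouts~\cite{KW26}. Corollary~\ref{cor} shows that a known layout is not enough in the worst case. Recent cryptographic proposals assume that circuits are hard to recover from their output states or classical shadows~\cite{FGSY25,NLO26}. Niroula et al.~\cite{NLO26} point out that little is proved about the cost of compressing an improperly learned circuit.

\paragraph{Hardness results.}
Existing cryptographic lower bounds use pseudorandom functions or unitaries~\cite{AGS21,ZLK24,FPVY25}. In particular, Foxman et al.~\cite{FPVY25} rule out polynomial-time learning of \QAC{} with $n^{\Omega(1)}$ ancillas. Such arguments show that the target cannot be learned at all in the allotted time. They cannot give our results, because our targets can be. Approximate optimization of general quantum circuits is $\mathsf{PP}$-hard~\cite{KPP26}, but in that setting even comparing a circuit with the identity is hard. We know of no earlier result showing that efficient learners for \QNC{} or ancilla-free \QAC{} must lose more than a constant factor in depth.

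\paragraph{Techniques that we borrow.}
Using a compression algorithm to break a generator is standard in the study of circuit minimization~\cite{KC00}. Sparse noisy parities were turned into local generators in \cite{AIK08}, and local generators were applied to learning in \cite{ABW10,DV21}. Our passage from modulus $2$ to modulus $2^b$ follows an idea of \cite{LWYY24}. Computing twice to cancel the unknown contents of a register comes from \cite{BC92,BBC95}. Our guard bits are related to conditionally clean ancillas~\cite{NZS24,KG24}, and our routing trees resemble bucket-brigade memories~\cite{GLM08}. We reverse these trees by Hadamard conjugation, as in Moore's equivalence of parity and fan-out~\cite{Moo99}. The main new ingredient is Proposition~\ref{prop:embed}, an exact ancilla-free embedding of a pseudorandom table that is much larger than the circuit holding it.

\section{Proof Overview}

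We construct unitaries $U_Y$ indexed by tables $Y$ with $M=nk^{\Omega(d)}$ entries. Anyone who knows $Y$ can implement $U_Y$. If $Y$ comes from a short seed, then $U_Y$ has depth $d$. If $Y$ is random, then $U_Y$ has no short description. A learner with small hypotheses would tell these cases apart.

\paragraph{Making the table larger than the circuit.}
The obvious circuit for a local generator spends a gate on each output, which gives no gap. We therefore run the generator on $K$ independent seeds, all with the same list $A$ of $m=\Theta(NK)$ rows. The outputs form an $m\times K$ table with $\Theta(NK^2)$ entries, while the seeds and the wiring have only $O(NK)$ entries.

Fix a constant $\tau$. Call $Y\in\Z_q^{m\times K}$ \emph{planted} if it has one of the forms
\begin{align}
 Y_{e,j}&=S_{e_1,j}+\dots+S_{e_\ell,j}+E_{e,j}, & S&\in\Z_q^{N\times K},\label{eq:L}\\
 Y_{e,j}&=P(S_{e_1,j},\dots,S_{e_\ell,j}), & S&\in\{0,1\}^{N\times K},\label{eq:G}
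\end{align}
where $E$ has at most $\tau$ nonzero entries in each row. For \eqref{eq:L} we take $q=n^{\Omega(1)}$. An entry then carries as many bits as a wire of the hypothesis, up to a constant factor. This is what lets us treat constant $k$ and $d$.

\paragraph{Routing without fan-out.}
Each variable must serve up to $K$ rows, but ancilla-free \QAC{} has no unbounded fan-out~\cite{FFG06}. We let the input decide which \emph{one} row and \emph{one} column each variable serves. Reading one of $\kappa$ bits, at an address written in unary, takes constant depth with gates of width $\kappa+2$. Hadamard conjugation turns reading into writing. Trees of height $r$ built from these switches have $K=\kappa^r$ leaves.

An entry $(e,j)$ is \emph{active} when all variables of $e$ serve row $e$ and column $j$, and certain work bits happen to be zero. The circuit then applies a phase determined by $Y_{e,j}$. Because the learner chooses its queries, the seed must cancel exactly on all inputs, including malformed ones.

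\begin{proposition}[Embedding a table]\label{prop:embed}
Let $\kappa\ge2$, $r\ge1$, $K=\kappa^r$ and $w=\lceil\log K\rceil$. Let $A$ be a list of $m$ rows in which each of the $N$ variables occurs at most $K$ times. From $A$ one can efficiently construct a register of $O(NKw)$ qubits, including control qubits $x$ and a separate phase qubit for each row, together with functions $\chi_{e,j}(x)$ for $j\in[K]$. Each $\chi_{e,j}$ is a conjunction of $h=O(\kappa rw)$ literals on distinct bits, and the following hold.
\begin{enumerate}
\item[(a)] If $(e,j)\ne(e',j')$ and the rows $e,e'$ share a variable, then $\chi_{e,j}\chi_{e',j'}=0$.
\item[(b)] If $e,e'$ share no variable, then $\chi_{e,j}$ and $\chi_{e',j'}$ involve disjoint sets of bits.
\item[(c)] Let $Z_e$ be the Pauli $Z$ operator on phase qubit $e$. For $Y\in\Z_q^{m\times K}$, define
\begin{equation}\label{eq:U}
 U_Y=\exp\Big(\frac{2\pi \mathrm i}{q}\sum_{e,j}Y_{e,j}\,\chi_{e,j}(x)\,Z_e\Big).
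\end{equation}
If $Y$ is planted, then $U_Y$ has an exact ancilla-free circuit on this register, of width $\kappa+2$ and depth $O(r)$. For each of the forms \eqref{eq:L} and \eqref{eq:G}, the positions of the $CZ$ gates do not depend on $S$ or $E$.
\end{enumerate}
The implied constants depend only on $\ell$ and $\tau$.
\end{proposition}

\paragraph{Incompressibility.}
We take $\kappa\approx\sqrt k$ and $r=\Theta(d)$. Each entry is then active on an $n^{-o(1)}$ fraction of inputs, and there are $n^{1-o(1)}$ independent rows. So tables that differ in many entries give almost orthogonal Choi states. A single hypothesis can approximate only a tiny fraction of all tables, and a union bound shows that a random table has no short hypothesis. Algorithm~\ref{alg} is the resulting distinguisher.

\begin{algorithm}[h]
\caption{Distinguishing planted tables from random tables}\label{alg}
\textbf{Input:} a list $A$ of $2m$ rows and a table $Y\in\Z_q^{2m\times K}$.
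\begin{enumerate}
\item Delete every row containing a variable that occurs more than $K$ times. Reject if fewer than $m$ rows remain. Otherwise restrict $A$ and $Y$ to the first $m$ remaining rows.
\item Run the learner on $U_Y$. Reject if it exceeds its bound on time or on output length.
\item Estimate the fidelity of its hypothesis with $U_Y$ to within $1/(10n)$. Accept if and only if the estimate is at least $3/(8n)$.
\end{enumerate}
\end{algorithm}

Appendices~\ref{app:route} and~\ref{app:embed} prove Proposition~\ref{prop:embed}. Appendices~\ref{app:count} and~\ref{app:hard} prove the lower bounds, and Appendix~\ref{app:upper} proves Proposition~\ref{prop:upper}.

\section{Discussion and Future Work}

\paragraph{Ancillas.}
We determine the size of the best efficiently learnable hypothesis, but not how that size can be divided between depth and ancillas. Our hard instances are diagonal, so they can be parallelized when there is room to copy their qubits. With fan-out gates and many ancillas, much more general depth reductions are possible~\cite{FS26}, although fan-out itself is not in \QAC~\cite{Ope26}.

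\begin{openprob}
Can ancilla-free \QAC{} be learned in quasi-polynomial time by constant-depth hypotheses with polynomially many ancillas?
\end{openprob}

\paragraph{The exponent.}
The optimal overhead lies between $k^{cd}$ and $O(dk^{2d})$. We have not tried to optimize $c$ or $d_0$. It would be interesting to find the smallest depth at which proper learning of \QAC{} becomes hard.

\paragraph{Assumptions and ensembles.}
We do not know whether our bounds follow from a worst-case assumption. Our hard circuits can be sampled efficiently, but they are highly structured. They do not establish the conjectures about random circuits made in \cite{FGSY25,NLO26}.

\appendix

\section{Preliminaries}

Logarithms are in base two. We write $[\,\cdot\,]$ for the indicator of a condition, and $[n]=\{1,\dots,n\}$.

\subsection{Circuit Classes}\label{app:circ}

A circuit alternates layers of arbitrary single-qubit gates with layers of $CZ$ gates on disjoint sets of qubits. Its \emph{depth} is the number of $CZ$ layers. Its \emph{width} is the largest number of qubits in a gate. A Toffoli gate, with any pattern of negated controls, is a $CZ$ gate up to single-qubit gates. We use the fact that a single-qubit gate with $h$ controls has an exact circuit of $O(h^2)$ one- and two-qubit gates on the same qubits~\cite{BBC95}.

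A circuit of size $t\le n^2$ has at most $t$ single-qubit gates once adjacent ones are merged. Rounding each to operator-norm precision $1/(8nt)$ changes any output probability by at most $1/(4n)$. The rounded circuit, including its wiring and its choice of outputs, has a description of $O(t\log n)$ bits.

\subsection{The Average-Case Distance Measure}\label{app:dist}

Let $\ntr$ be the normalized trace and $\|W\|^2=\ntr(W^\dagger W)$. The Choi state of an $n$-qubit unitary is $\ket U=2^{-n/2}\sum_x U\ket x\otimes\ket x$, so that $\langle U|V\rangle=\ntr(U^\dagger V)$. A channel with Choi state $\rho$ has \emph{entanglement fidelity} $F=\bra U\rho\ket U$ with $U$. Its infidelity averaged over Haar-random inputs is
\[
 \davg=\frac{2^n}{2^n+1}(1-F),
\]
see \cite{Nie02}. In particular, $\davg(U,V)\le\|U-V\|^2$ for unitaries.

Suppose that a channel has entanglement fidelity $F$ with $C\otimes C^\dagger$. Discard the half of its Choi state that corresponds to $C^\dagger$. What remains has fidelity at least $F$ with $\ket C$. Thus both kinds of weak approximation let us prepare a state $\rho$ with $\bra C\rho\ket C\ge1/n$.

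\section{Routing with Borrowed Qubits}\label{app:route}

Throughout this section and the next, all circuits have width at most $\kappa+2$.

\subsection{Toggling Rules}

A circuit \emph{toggles} a family of Boolean functions $F=(f_i(x))_{i\in I}$ if it maps
\[
 \ket{x,z,t}\mapsto\ket{x,z,t\oplus F(x)}\qquad\text{for all }x,z,t.
\]
The qubits $z$ are \emph{scratch}. They may start in any state, and the circuit acts on them as the identity. They will be ordinary input qubits of our target unitary. A circuit \emph{applies} a matrix $L(x)$ over $\mathbb F_2$ if it toggles $(x,u)\mapsto L(x)u$.

Constants are toggled by $X$ gates. Running two circuits in sequence toggles the union or the sum of their families. A fixed matrix with $O(1)$ ones in each row and column is applied by CNOT gates in depth $O(1)$.

\begin{lemma}[Linear maps]\label{lem:lin}
Suppose $L(x)$ is applied in depth $D'$ and $F$ is toggled in depth $D$. Then $L(x)^\top$ is applied in depth $D'$. Also, $L(x)F(x)$ is toggled in depth $2D+2D'$, with $|I|$ further scratch qubits.
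\end{lemma}
\begin{proof}
For fixed $x$, the map $t\mapsto t\oplus L(x)u$ is a product of CNOT gates from $u$ to $t$. Conjugating by Hadamard gates on $u$ and $t$ reverses each of them, giving $u\mapsto u\oplus L(x)^\top t$.

For the second claim, let $u$ be scratch. Apply $L$ and toggle $F$ into $u$, then repeat both steps. This restores $u$ and adds $Lu\oplus L(u\oplus F)=LF$ to $t$.
\end{proof}

In particular, at constant-factor cost we may drop members of a family, repeat each $O(1)$ times, or add them in pairs.

\begin{lemma}[Guarded products]\label{lem:and}
Suppose $F$ is toggled in depth $D$. Partition $I$ into blocks $B$ of size at most $p\kappa$, where $p\ge1$ is an integer. Let $(g_i)_{i\in I}$ be further input bits, called \emph{guards}, that the circuit for $F$ does not touch. Then the family
\[
 \Big([g_B=0]\prod_{i\in B}f_i(x)\Big)_B
\]
is toggled in depth $4D+O(p)$, with $O(|I|)$ further scratch qubits.
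\end{lemma}
\begin{proof}
We first implement a Toffoli gate with at most $p\kappa+1$ controls in depth $O(p)$, following \cite{BBC95}. Split the controls into $p'\le p+1$ groups of size at most $\kappa$, with products $G_1,\dots,G_{p'}$. Let $a_1,\dots,a_{p'-1}$ be scratch, let $a_{p'}$ be the target, and put $a_0=1$. Let $T_i$ add $G_ia_{i-1}$ to $a_i$. Define $M_0=I$, $M_1=T_1$ and $M_i=T_iM_{i-1}T_i$ for $i\ge2$. By induction, $M_i$ adds $G_1\cdots G_j$ to $a_j$ for every $j\le i$. So $M_{p'-1}M_{p'}$ is the required gate.

Now give each block a scratch bit $b_B$ and a target $t_B$. Let $T$ be the circuit that toggles $F$ into $g$, adds $b_B\prod_{i\in B}g_i$ to every $t_B$, and toggles $F$ into $g$ again. Its net effect is to add $b_B\prod_{i\in B}(g_i\oplus f_i)$ to $t_B$. Let $T'$ add $[g_B=0]$ to every $b_B$. The sequence $T,T',T,T'$ restores $b_B$ and adds
\[
 [g_B=0]\prod_{i\in B}(g_i\oplus f_i)=[g_B=0]\prod_{i\in B}f_i
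\]
to $t_B$.
\end{proof}

\subsection{Switches and Selectors}

A \emph{switch} has $2\kappa-1$ control bits, namely an address $a_1,\dots,a_{\kappa-1}$ and guards $g_1,\dots,g_\kappa$. It is \emph{set to} $i\in[\kappa]$ if $a=1^{i-1}0^{\kappa-i}$ and $g=0$. On all other values it is unset.

\begin{lemma}[Switch]\label{lem:switch}
The function $\sum_{i=1}^\kappa[\text{the switch is set to }i]\,u_i$ is toggled in depth $O(1)$ on $O(\kappa)$ qubits.
\end{lemma}
\begin{proof}
Put $a_0=1$ and $a_\kappa=0$. For $i\in[\kappa]$, let
\[
 f_i=1\oplus a_{i-1}\oplus a_i\oplus a_{i-1}(1\oplus a_i)u_i=
 \begin{cases}
 1&\text{if }a_{i-1}=a_i,\\
 u_i&\text{if }a_{i-1}>a_i,\\
 0&\text{if }a_{i-1}<a_i.
 \end{cases}
\]
Each bit occurs in at most two of the $f_i$. So this family is toggled in constant depth by gates of width at most $4$. If the sequence $a_0,\dots,a_\kappa$ ever increases, then $\prod_if_i=0$. Otherwise it decreases at exactly one position $i$, and the product is $u_i$. Apply Lemma~\ref{lem:and} with a single block.
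\end{proof}

A \emph{selector} is a complete $\kappa$-ary tree of height $r$ with a separate switch at each internal node. For a leaf $j\in[K]$, let $\sigma_j(x)$ indicate that every switch on the path from the root to $j$ is set towards $j$. This is a conjunction of $r(2\kappa-1)$ literals. At most one $\sigma_j$ equals $1$.

\begin{lemma}[Gather and scatter]\label{lem:sel}
The row vector $(\sigma_1,\dots,\sigma_K)$ and its transpose are applied in depth $O(r)$ on $O(K)$ qubits.
\end{lemma}
\begin{proof}
Place $u_j$ at leaf $j$ and a scratch bit at each internal node. Sweep the levels from bottom to top. At each node, use Lemma~\ref{lem:switch} to add the bit of the child to which the switch is set, if there is one. The root now holds the sum of the original bits on the maximal path that starts at the root and follows set switches. This path contains leaf $j$ exactly when $\sigma_j=1$. Add the root bit to the target and undo the sweep.

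Repeat this procedure with the lowest level of switches omitted. It adds the same scratch bits to the target, but no leaf bit. The net change of the target is $\sum_j\sigma_ju_j$. There are at most $K/(\kappa-1)$ switches, so $O(K)$ qubits suffice. Lemma~\ref{lem:lin} gives the transpose.
\end{proof}

Together with Lemma~\ref{lem:lin}, this lets us \emph{gather} functions $(f_j)_j$ into $\sum_j\sigma_jf_j$, and \emph{scatter} a function $f$ into $(\sigma_jf)_j$. Different selectors work in parallel.

\section{Embedding a Table in a Shallow Circuit}\label{app:embed}

This section proves Proposition~\ref{prop:embed}. Call a family \emph{cheap} if it is toggled in depth $O(r)$ on $O(NKw)$ qubits. Note that $m\le NK$ and $w\le r\kappa$. So cheapness is preserved by gathering or scattering through $O(Nw)$ selectors, and by guarded products with blocks of size $O(w)$. We use these rules only a constant number of times.

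\subsection{Activating an Entry}

Give each variable $v$ a set of $w$ \emph{column selectors} and $w$ \emph{row selectors}. Write $\alpha_{v,i,j}$ for the indicator of leaf $j$ in its $i$th column selector. Assign distinct leaves to the rows $e$ containing $v$, and write $\beta_{v,i,e}$ for the indicator of leaf $e$ in its $i$th row selector. Unassigned leaves supply $0$ when we gather, and are ignored when we scatter.

Add a string $g_{v,j}$ of $w$ guards for each $(v,j)\in[N]\times[K]$, and a string $g_e$ of $2\ell(w+1)$ guards for each row. These guards and the selectors' control bits make up $x$. Define
\begin{equation}\label{eq:chi}
 \gamma_{v,j}=[g_{v,j}=0]\prod_{i=1}^w\alpha_{v,i,j},
 \qquad
 \chi_{e,j}=[g_e=0]\prod_{v\in e}\Big(\gamma_{v,j}\prod_{i=1}^w\beta_{v,i,e}\Big).
\end{equation}
Each $\chi_{e,j}$ is a conjunction of the same number $h=O(\kappa rw)$ of literals on distinct bits. Property (a) holds because a selector points to at most one leaf. Property (b) holds because every bit of $\chi_{e,j}$ belongs to $e$ or to one of its variables.

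The family of all $\chi_{e,j}$ has too many members to be cheap, but its row sums are cheap. Let $\langle j\rangle\in\{0,1\}^w$ be the binary expansion of $j-1$. The families $\alpha$ and $\beta$ are cheap, by scattering the constant $1$. Then $\gamma$ is cheap by Lemma~\ref{lem:and}. Gathering through a column selector and scattering through a row selector shows that, for $v\in e$, the families
\[
 \eta_{v,e}=\beta_{v,1,e}\sum_j\alpha_{v,1,j}\gamma_{v,j},
 \qquad
 \lambda_{v,e,i}=\beta_{v,i,e}\sum_j\alpha_{v,i,j}\langle j\rangle_i
\]
are cheap. The first tells row $e$ that $v$ has chosen a column, and the second names that column. None of these circuits touches the guards $g_e$.

\begin{lemma}[Row test]\label{lem:row}
Let $(f_{e,i})$ be a cheap family with at most $w+\ell$ members per row, whose circuit does not touch the guards $g_e$. It may depend on input bits other than $x$. Then the family
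\[
 \Big(\sum_j\chi_{e,j}\prod_if_{e,i}\Big)_e
\]
is cheap.
\end{lemma}
\begin{proof}
For each row $e$, form a block consisting of
\begin{itemize}
\item the $\ell w+\ell$ functions $\beta_{v,i,e}$ and $\eta_{v,e}$ with $v\in e$;
\item the $(\ell-1)w$ functions $1\oplus\lambda_{e_1,e,i}\oplus\lambda_{v,e,i}$ with $v\in e$ and $v\ne e_1$;
\item the functions $f_{e,i}$, padded to $w+\ell$ members with the constant $1$.
\end{itemize}
The block has $2\ell(w+1)$ members. Apply Lemma~\ref{lem:and} with guards $g_e$.

The first group is all ones exactly when every $\beta_{v,i,e}$ is $1$ and every $v\in e$ has a column $j_v$ with $\gamma_{v,j_v}=1$. In that case $j_v$ is unique and $\lambda_{v,e,i}=\langle j_v\rangle_i$. The second group is then all ones exactly when the $j_v$ coincide. By \eqref{eq:chi}, the product of these two groups with $[g_e=0]$ is $\sum_j\chi_{e,j}$.
\end{proof}

\subsection{Applying the Phases}

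It remains to prove (c). Suppose $T$ toggles a family $(f_e(x))_e$ into the phase qubits, and let $R=\exp(\mathrm i\sum_e\theta_eZ_e)$. Since $TZ_eT=(-1)^{f_e}Z_e$, we have
\begin{equation}\label{eq:phase}
 R\,T\,R^\dagger\,T=\exp\Big(2\mathrm i\sum_e\theta_ef_e(x)Z_e\Big).
\end{equation}

\paragraph{Tables of the form \eqref{eq:G}.}
The family $\mu_{v,e}=\beta_{v,1,e}\sum_j\alpha_{v,1,j}S_{v,j}$ is cheap. It satisfies $\mu_{v,e}=S_{v,j}$ whenever $\chi_{e,j}=1$. For each $y\in P^{-1}(1)$, apply Lemma~\ref{lem:row} to the functions $1\oplus\mu_{e_p,e}\oplus y_p$ with $p\in[\ell]$. Summing over $y$ shows that $f_e=\sum_jY_{e,j}\chi_{e,j}$ is cheap. By (a), this sum has the same value over $\mathbb F_2$ as over the integers. So \eqref{eq:phase} with $\theta_e=\pi/q$ gives $U_Y$.

\paragraph{The noise in \eqref{eq:L}.}
Since $U_{Y+Y'}=U_YU_{Y'}$, we may treat the terms of \eqref{eq:L} separately. Write $E$ as a sum of $\tau$ tables, each with at most one nonzero entry per row. Let $E'$ be one of them, with row $e$ supported in column $j(e)$. For a zero row, choose $j(e)$ arbitrarily. Lemma~\ref{lem:row}, applied to the functions $1\oplus\lambda_{e_1,e,i}\oplus\langle j(e)\rangle_i$, shows that $f_e=\chi_{e,j(e)}$ is cheap. Now \eqref{eq:phase} with $\theta_e=\pi E'_{e,j(e)}/q$ gives $U_{E'}$.

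\paragraph{The seed in \eqref{eq:L}.}
Fix $p\in[\ell]$ and consider the table $(S_{e_p,j})_{e,j}$. We move each active phase qubit to a place where the right rotation is waiting.

Introduce a \emph{cell qubit} for each $(v,j)\in[N]\times[K]$. Let $L(x)$ be the matrix from phase qubits to cell qubits with entries
\[
 L_{(v,j),e}=[e_p=v]\,\chi_{e,j}.
\]
Let $u_e$ be the value of phase qubit $e$. By Lemma~\ref{lem:row}, the family $(u_e\sum_{j'}\chi_{e,j'})_e$ is cheap. Gather it through the first row selector of each $v$, supplying $0$ from rows with $e_p\ne v$. Then scatter the result through the first column selector of $v$. At $(v,j)$ this gives
\[
 \alpha_{v,1,j}\sum_{e:\,e_p=v}\beta_{v,1,e}\,u_e\sum_{j'}\chi_{e,j'}
 =\sum_{e:\,e_p=v}\chi_{e,j}u_e=(Lu)_{v,j}.
\]
So $L$ is applied in depth $O(r)$, and by Lemma~\ref{lem:lin} so is $L^\top$.

By (a), $L(x)$ has at most one nonzero entry in each row and each column. Let $W$ apply $L$, then $L^\top$ in the opposite direction, then $L$ again. Three alternating CNOT gates form a swap. Hence $W$ swaps phase qubit $e$ with cell $(e_p,j)$ whenever $\chi_{e,j}=1$, and does nothing else.

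Put $\theta_{v,j}=\pi S_{v,j}/q$ and $R=\exp(\mathrm i\sum_{v,j}\theta_{v,j}Z_{v,j})$, where $Z_{v,j}$ acts on cell $(v,j)$. Then $WRW=\exp(\mathrm i(G+G'))$, with
\[
 G=\sum_{e,j}\theta_{e_p,j}\chi_{e,j}Z_e,
 \qquad
 G'=\sum_{v,j}\theta_{v,j}\Big(1-\sum_{e:\,e_p=v}\chi_{e,j}\Big)Z_{v,j}.
\]
Let $X$ flip all phase qubits. Conjugation by $X$ negates $G$ and fixes $G'$. Both are diagonal, so
\[
 (WRW)\,X\,(WR^\dagger W)\,X=e^{\mathrm i(G+G')}e^{\mathrm i(G-G')}=e^{2\mathrm iG}.
\]
This is the unitary \eqref{eq:U} of the table $(S_{e_p,j})_{e,j}$. It acts as the identity on the cell qubits.

Multiplying the $\ell$ seed circuits and the $\tau$ noise circuits gives $U_Y$ in depth $O(r)$ on $O(NKw)$ qubits. For both forms of table, $S$ and $E$ enter only through rotation angles and toggled constants, which are single-qubit gates. This proves Proposition~\ref{prop:embed}. \qed

\section{Incompressibility of Random Tables}\label{app:count}

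\subsection{Choice of Parameters}

Fix $\ell$ and $\delta$ from the assumption in use, and put $\tau=\lceil3/\delta\rceil$. Let $k,d$ be admissible, and set $\kappa=\max(2,\lfloor\sqrt k\rfloor)$. Then $k^{1/4}\le\kappa\le k$. If $k\ge4$, then $\kappa+2\le k$. If $k<4$, we replace each $CZ$ gate, which has width at most $4$, by a fixed circuit of width $2$.

So there is a constant $c_1\ge1$ such that the circuits of Proposition~\ref{prop:embed} have width at most $k$, depth at most $c_1r$, and at most $c_1NKw$ qubits. Assume $d\ge2c_1$, and set
\[
 r=\Big\lfloor\frac d{c_1}\Big\rfloor,\quad K=\kappa^r,\quad
 N=\Big\lfloor\frac n{c_1Kw}\Big\rfloor,\quad
 m=\Big\lfloor\frac{NK}{80\ell^2}\Big\rfloor,\quad M=mK.
\]
After padding with idle qubits, every planted $Y$ has $U_Y\in\calC(n,k,d)$. Admissibility gives $K\le\poly\log n$ and $r,w=O(\log\log n)$. Therefore
\begin{equation}\label{eq:params}
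 N\ge\frac n{\poly\log n},\qquad
 h=O\big(\sqrt{\log n}\,(\log\log n)^2\big)=o(\log N).
\end{equation}
Since $w\le2\sqrt K$ and $K\ge k^{d/(8c_1)}$, we also have
\begin{equation}\label{eq:M}
 M=\Omega(nK/w)=\Omega\big(n\,k^{d/(16c_1)}\big),
\end{equation}
where the implied constants do not depend on $k$ or $d$.

Under Assumption~\ref{lpn}, let $q=2^b$ be the largest power of two with $q\le N^{1/4}$, and let $\Sigma=\Z_q$. Under Assumption~\ref{gold}, let $q=4$ and $\Sigma=\{0,1\}\subset\Z_4$. A \emph{random table} has independent uniform entries in $\Sigma$.

For the rest of this section, $A$ is any list of $m$ rows satisfying the hypothesis of Proposition~\ref{prop:embed}, and $n$ is large.

\subsection{Far Tables Give Almost Orthogonal Unitaries}

Call $Y$ and $Y'$ \emph{far} if $Y'_{e,j}-Y_{e,j}\notin\{0,q/2\}$ for at least $M/4$ entries.

\begin{lemma}[Small overlap]\label{lem:far}
If $Y$ and $Y'$ are far, then $|\langle U_Y|U_{Y'}\rangle|\le\exp(-N^{1/2-o(1)})\le1/(8n)$.
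\end{lemma}
\begin{proof}
At least $m/4$ rows $e$ have such an entry, in some column $j(e)$. Each row shares a variable with at most $\ell K$ rows, itself included. So we can greedily choose a set $\mathcal M$ of at least $m/(4\ell K)=\Omega(N)$ of these rows, no two of which share a variable.

Tracing out the phase qubits gives
\[
 \langle U_Y|U_{Y'}\rangle=\mathop{\mathbb E}_x\prod_e
 \cos\Big(\frac{2\pi}q\sum_j(Y'_{e,j}-Y_{e,j})\chi_{e,j}(x)\Big).
\]
Suppose $e\in\mathcal M$ and $\chi_{e,j(e)}(x)=1$. By (a), the sum for $e$ has a single nonzero term. Its cosine has absolute value at most $\cos(2\pi/q)\le1-q^{-2}$. These events have probability $2^{-h}$ each, and they are independent by (b). Hence
\[
 |\langle U_Y|U_{Y'}\rangle|\le(1-2^{-h}q^{-2})^{|\mathcal M|}.
\]
Now use $q^2\le\sqrt N$ and \eqref{eq:params}.
\end{proof}

\begin{lemma}[One hypothesis fits few tables]\label{lem:count}
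For every state $\rho$ on $2n$ qubits and a random table $Y$,
\[
 \Pr\Big[\bra{U_Y}\rho\ket{U_Y}\ge\frac1{4n}\Big]\le8n\,|\Sigma|^{-M/8}.
\]
\end{lemma}
\begin{proof}
Among the tables in this event, take a maximal set $Y_1,\dots,Y_J$ of pairwise far ones. The operator $\sum_i\ket{U_{Y_i}}\bra{U_{Y_i}}$ has the same largest eigenvalue as the Gram matrix of these vectors. By Lemma~\ref{lem:far}, that eigenvalue is at most $1+J/(8n)$. Thus $J/(4n)\le1+J/(8n)$, which gives $J\le8n$.

By maximality, every table in the event fails to be far from some $Y_i$. If $\Sigma=\Z_q$, a random table fails to be far from a given one with probability at most $2^M(2/q)^{3M/4}\le q^{-M/8}$. If $\Sigma=\{0,1\}$, Hoeffding's inequality bounds this probability by $e^{-M/8}\le2^{-M/8}$.
\end{proof}

\section{Hardness of Proper Learning}\label{app:hard}

\subsection{Pseudorandom Tables}

Let $A$ consist of $2m$ random rows. Note that $2m\le N^{1+\delta}$ for large $n$. We define the \emph{planted distribution} on tables as follows. Under Assumption~\ref{gold}, use \eqref{eq:G} with uniform $S$. Under Assumption~\ref{lpn}, use \eqref{eq:L} with uniform $S$, and let all $b$ binary digits of all entries of $E$ be independent with mean $N^{-\delta}$. The probability that some row of $E$ has more than $\tau$ nonzero entries is at most
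\begin{equation}\label{eq:noise}
 2m\,(KbN^{-\delta})^{\tau+1}=o(1).
\end{equation}

\begin{lemma}[Planted tables are pseudorandom]\label{lem:hybrid}
Under the corresponding assumption, quasi-polynomial size quantum circuits that are given $A$ distinguish the planted distribution from a random table with advantage $o(1)$.
\end{lemma}
\begin{proof}
Given $A$, the columns are independent and can be sampled efficiently. A hybrid argument therefore reduces to a single column, at the loss of a factor $K$. Under Assumption~\ref{gold}, a single column is an instance of the assumption.

Under Assumption~\ref{lpn}, view $A$ as a $0/1$ integer matrix. For $0\le t\le b$, let $H_t$ be the distribution of
\[
 \sum_{i=0}^{t-1}2^i\big(As^{(i)}+\nu^{(i)}\big)+2^tu\pmod q .
\]
Here the $s^{(i)}$ are uniform binary vectors, the $\nu^{(i)}$ are noise vectors of rate $N^{-\delta}$, and $u$ is uniform over $\Z_q^{2m}$. Then $H_0$ is uniform and $H_b$ is a planted column.

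Given a binary challenge $y$ and an index $t<b$, sample the first $t$ terms and add $2^t(y+2u)$. If $y$ is uniform, the result has distribution $H_t$. If $y\equiv As+\nu\pmod2$, then $y-(As+\nu)$ is even and is absorbed by $2u$. The result then has distribution $H_{t+1}$. This second hybrid argument loses a factor $b$.

The total loss is polylogarithmic in $N$. So constant advantage for infinitely many $n$ would give advantage above $N^{-\delta}$ for infinitely many $N$. The parameters and hybrid indices can be built into the circuits, whose size is quasi-polynomial in $N$ by \eqref{eq:params}.
\end{proof}

\subsection{The Reduction}

An \emph{evaluator} is a quasi-polynomial time quantum algorithm that, given $n$ and a string $H$, prepares a $2n$-qubit state $\rho_H$. It has no access to the target.

\begin{theorem}[No short hypotheses]\label{thm:bits}
Under either assumption, there are constants $c_0,d_0>0$ such that the following holds for all admissible $k$ and $d\ge d_0$. Put
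\[
 B=nk^{c_0d}\log n\quad\text{under Assumption~\ref{lpn}},\qquad
 B=nk^{c_0d}\quad\text{under Assumption~\ref{gold}}.
\]
For every learner, every evaluator and all large $n$, there is a target $C\in\calC(n,k,d)$ on which the learner has probability less than $1/2$ of outputting a string $H$ with
\[
 |H|\le B\qquad\text{and}\qquad\bra C\rho_H\ket C\ge\frac1{2n}.
\]
This remains true if the learner is also given the positions of the target's $CZ$ gates, and an exact circuit for $C$ of width $2$ and depth $k^{O(d)}$.
\end{theorem}
\begin{proof}
Take $c_0=1/(32c_1)$. Under Assumption~\ref{lpn} we have $\log|\Sigma|\ge\frac15\log n$ for large $n$. So in both cases, \eqref{eq:M} lets us choose $d_0$ such that
\begin{equation}\label{eq:B}
 B\le\frac M{16}\log|\Sigma|.
\end{equation}
Suppose a learner succeeds on all targets for infinitely many $n$. We analyze Algorithm~\ref{alg} for these $n$.

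\emph{Efficiency.} By \eqref{eq:U}, $U_Y$ is a product of $M$ commuting rotations with $h$ controls each, all known from $(A,Y)$. By (b), each overlaps at most $\ell K^2$ others. Greedy coloring gives an explicit circuit of width $2$ and depth $O(K^2h^2)=k^{O(d)}$. With it we answer all queries. The $CZ$ positions in (c) are computable from $A$. So we can supply both pieces of extra information. In Step~3 we measure $O(n^3)$ copies of $\rho_H$ with the projector onto $\ket{U_Y}$. The estimate is accurate with probability $1-o(1)$.

\emph{Pruning.} Fix a row and one of its variables. The expected number of other rows containing this variable is at most $2m\ell/N\le K/(40\ell)$. By Markov's inequality and a union bound over its $\ell$ variables, the row is deleted with probability at most $1/40$. By Markov's inequality again, Step~1 rejects with probability at most $1/20$. This step depends only on $A$.

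\emph{Planted tables.} By \eqref{eq:noise} and Proposition~\ref{prop:embed}, with probability at least $19/20-o(1)$ the learner is run on a member of $\calC(n,k,d)$. It then succeeds with probability at least $1/2$. Since $\frac1{2n}-\frac1{10n}>\frac3{8n}$, the algorithm accepts with probability at least $19/40-o(1)$.

\emph{Random tables.} After Step~1, the table is still random and independent of $A$. There are fewer than $2^{B+1}$ strings of length at most $B$. By Lemma~\ref{lem:count} and \eqref{eq:B}, the probability that any of them has $\bra{U_Y}\rho_H\ket{U_Y}\ge1/(4n)$ is at most
\begin{equation}\label{eq:sound}
 2^{B+1}\cdot8n\,|\Sigma|^{-M/8}\le16n\,|\Sigma|^{-M/16}=o(1).
\end{equation}
Since $\frac1{4n}+\frac1{10n}<\frac3{8n}$, the algorithm accepts with probability $o(1)$.

The algorithm therefore has constant advantage, contradicting Lemma~\ref{lem:hybrid}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:qac} and~\ref{thm:all}]
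Use the evaluator that decodes a circuit and prepares its Choi state. If the circuit has $2n$ inputs, the evaluator discards the half corresponding to $C^\dagger$. By Appendices~\ref{app:circ} and~\ref{app:dist}, a weak approximation of size $t\le n^2$ can be rounded to a string $H$ of $O(t\log n)$ bits with $\bra C\rho_H\ket C\ge1/(2n)$.

Let $c=c_0/4$. For Theorem~\ref{thm:all}, we have $t\le nk^{cd}$, so $|H|=O(nk^{c_0d/4}\log n)$. For Theorem~\ref{thm:qac}, take $k=\lfloor\log n\rfloor$ and use $\log n\le k^2$. Then $t\le n\log^{cd}n$ gives $|H|=O(nk^{c_0d/2+2})$. In both cases $|H|\le B$ once $d_0$ is a large enough constant. Theorem~\ref{thm:bits} now applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first item follows from the last sentence of Theorem~\ref{thm:bits}.

For the second, replace Steps~2 and~3 of Algorithm~\ref{alg} by the decision algorithm, run on the explicit circuit for $U_Y$. Condition on passing Step~1. With probability $1-o(1)$, the planted distribution gives an instance of the first kind. By \eqref{eq:sound} and rounding, with probability $1-o(1)$ a random table gives an instance of the second kind. This again contradicts Lemma~\ref{lem:hybrid}.

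For the third, note that $\ket C$ is prepared from $\ket{0^{2n}}$ in depth $d+1$, using one query to $C$. Apply Theorem~\ref{thm:bits} with the evaluator that runs the rounded state-preparation circuit.
\end{proof}

\section{Learning with Matching Depth}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\zeta=\varepsilon/n^3$ and $\Lambda=k^d$, and take $n$ large. Let $\SWAP_i$ exchange qubits $i$ and $n+i$. The operators $V_i=(C^\dagger\otimes I)\,\SWAP_i\,(C\otimes I)$ commute, and they satisfy the sewing identity of \cite{HLB24},
\[
 C\otimes C^\dagger=\Big(\prod_i\SWAP_i\Big)\prod_iV_i .
\]

\emph{Removing wide gates.} If $C$ has width at most $k$, put $\widetilde C=C$. For a \QAC{} target, follow \cite{VH25} and let $\widetilde C$ omit all gates of width greater than $k$. There are at most $nd$ of them, each within $2^{1-k/2}$ of the identity in the norm $\|\cdot\|$. Define $\widetilde V_i$ from $\widetilde C$ in the same way as $V_i$. A suitable $k=O(\log n)$ then gives $\|V_i-\widetilde V_i\|\le\zeta$.

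In both cases $\widetilde V_i=L_i^\dagger\SWAP_iL_i$, where $L_i$ is the backward light cone of output $i$ in $\widetilde C$. It acts on a set $\Gamma_i\ni i$ of at most $\Lambda$ qubits. Forward light cones obey the same bound, so each qubit lies in at most $\Lambda$ of the sets $\Gamma_i$.

\emph{Finding the pieces.} Enumerate all circuits $L$ of width $k$ and depth $d$ on at most $\Lambda$ of the first $n$ qubits, including qubit $i$. Take their single-qubit gates from a net of precision $\zeta/(2(d+1)\Lambda)$. This gives $n^{O(d\Lambda)}$ candidates $W=L^\dagger\SWAP_iL$, one of which is within $2\zeta$ of $V_i$.

We have $\|W-V_i\|^2=2-2\,\ntr(WV_i)$. Moreover, $\ntr(WV_i)$ is the expectation of the $\pm1$-valued observable $\SWAP_i\otimes W^\top$ in the Choi state of $C\otimes I$. So we can estimate all squared distances to within $\zeta^2$, with high probability. The best candidate $W_i$ satisfies $\|W_i-V_i\|\le3\zeta$, and hence $\|W_i-\widetilde V_i\|\le4\zeta$.

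\emph{Limiting overlaps.} Different $W_i$ might all borrow the same qubit, so we move borrowed qubits apart. Let $\Pi_a$ be the orthogonal projection onto operators that act trivially on qubit $a$. For each qubit $a\ne i$ of the circuit $L$ defining $W_i$, compute $\|W_i-\Pi_aW_i\|$ by brute force. Call $a$ \emph{essential} if this exceeds $4\zeta$, and \emph{borrowed} otherwise. Essential qubits lie in $\Gamma_i$, since $\Pi_a\widetilde V_i=\widetilde V_i$ for $a\notin\Gamma_i$.

Applying $\Pi_a$ for all borrowed $a$ changes $W_i$ by at most $4\Lambda\zeta$. The result is invariant under every permutation of the first register that fixes $i$ and the essential qubits. Use such a permutation to move the borrowed qubits into $\{i+1,\dots,i+\Lambda\}$, taken modulo $n$. There is room, because at most $\Lambda-1$ qubits are essential or borrowed. We obtain a circuit $W_i'$ of depth at most $2d+3$ with $\|W'_i-W_i\|\le8\Lambda\zeta$.

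\emph{Sewing.} Each qubit is now used by at most $2\Lambda$ of the circuits $W'_i$. So each $W'_i$ overlaps at most $2\Lambda^2$ others. Color them greedily, run one color class at a time, and finish with all the swaps. The resulting circuit $V$ has depth $O(d\Lambda^2)$. Since the $V_i$ commute, the sewing identity holds in this order too. The triangle inequality gives
\[
 \|V-C\otimes C^\dagger\|\le n(3+8\Lambda)\zeta\le\varepsilon ,
\]
and therefore $\davg(V,C\otimes C^\dagger)\le\varepsilon$.
\end{proof}

\end{document}
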